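\documentclass[pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Len}{{\cal H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\begin{document}
\title{On the number and the quality of the local minima of the
random-link traveling salesman problem under arbitrary small moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local Search for the Traveling Salesman Problem uses moves which cut a few
edges of the tour and reconnect the pieces. For independent uniform
distances, we determine how the local minima depend on the move. For every
fixed move type, the answer is governed by one number $\rho$, the inverse
fractional arboricity of a small graph formed by the new edges. With high
probability there are $(N!)^{1-\rho}e^{O(N)}$ local minima, almost all have
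a length of order $N^{1-\rho}$, and none is longer by more than a
logarithmic factor. A finite mixture of types behaves like its best member.
The estimate of Stadler and Schnabl, one local minimum per ball whose radius
is the correlation length, turns out to be correct up to a factor $e^{O(N)}$
for a variant of the Lin-$k$-Opt exactly if its graph is uniformly dense. It
holds for the Lin-2-Opt and the Exchange and fails for the Node Insertion
Move. For moves whose graph has no loop, we also determine, up to
logarithmic factors, the length which the Greedy Algorithm reaches from a
random tour within $O(N^2)$ trials.
\end{abstract}
\maketitle

\section{Introduction: The Traveling Salesman Problem}
An instance of the symmetric traveling salesman problem (TSP) consists of
$N$ nodes and a distance $d(e)$ for each pair $e$ of nodes. A tour $\sigma$
is a cycle through all nodes, and its length is
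\begin{equation}
\Len(\sigma)=\sum_{e\in\sigma}d(e).
\end{equation}
We work in the random-link model \cite{KT}, in which the distances are
independent and uniformly distributed on $[0,1]$. Here the optimum length
converges in probability to a constant close to $2.04$ \cite{Wastlund}, so
the length of a tour has the same order as its approximation ratio.

Local Search applies small moves, such as the Lin-$k$-Opts \cite{Lin,LK},
until it is caught in a local minimum. Its user has to choose among many
moves. Stattenberger, Dankesreiter, Baumgartner, and Schneider \cite{SDBS}
classified the Lin-$k$-Opts by their multicuts, i.e., their maximal runs of
consecutive cut edges, counted them, and compared several of them by
experiment. Following Stadler and Schnabl \cite{SS}, they discuss two rules
which pull in opposite directions: a move should cut few edges, and it
should have a large neighborhood. Their data show that the two rules are not
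the whole story, since variants with the same number of cuts and the same
neighborhood size give results of different quality.

Stadler and Schnabl also proposed a quantitative estimate, now known as the
correlation length conjecture \cite{SS,GS,RS}: there should be about one
local minimum per ball whose radius is the correlation length of the
landscape. The evidence for it is mainly numerical.

The closest rigorous results concern the Lin-2-Opt in the random-link model.
Engels and Manthey \cite{EM} bounded the expected approximation ratio of its
worst local minimum by $O(\sqrt N\ln^{3/2}N)$. Manthey and van Rhijn
\cite{MR} bounded the expected number of its local minima by
$O(1.2098^N\sqrt{N!})$ for $N=2^j+1$. Both results are upper bounds. For
worst-case metric instances and for Euclidean instances, see
\cite{CKT,Zhong}.

In this paper we prove upper and lower bounds which match in the exponent
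for every finite set of small moves, and which hold for almost every
instance. The exponent is determined by the densest part of a graph attached
to the move (Theorem \ref{main}). This tells us exactly for which variants
of the Lin-$k$-Opt the correlation length estimate gives the right power of
$N!$ (Theorem \ref{corr}). The number of cut edges has a different role: it
sets the speed of the descent, at least during the first $O(N^2)$ trials
(Theorem \ref{greedy}).

\section{The Moves and Their Graphs}
\subsection{The smallest moves}
A small move acts on a few short stretches of the tour, which we call its
sites. We draw one vertex for each site. For each new edge of the move, we
join the sites in which its two ends lie.

The Lin-2-Opt has the sites $xx'$ and $yy'$ and inserts $xy$ and $x'y'$, so
its graph is a double edge. The Exchange has the sites $xvx'$ and $ywy'$ and
inserts $xw$, $wx'$, $yv$, and $vy'$, which gives a fourfold edge. The Node
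Insertion Move has the sites $xvx'$ and $yy'$ and inserts $yv$, $vy'$, and
$xx'$, which gives a double edge and a loop.

\subsection{Higher-order moves}
In general, a \emph{move type} $\mu$ consists of the following data, none of
which depends on $N$:
\begin{itemize}
\item $\alpha\ge1$ node-disjoint directed paths $P_1,\dots,P_\alpha$, the
\emph{sites};
\item $k$ \emph{cut edges} in these paths, at least one in each of them;
\item $k$ \emph{new edges} between nodes of the sites, none of which is an
edge of a site.
\end{itemize}
We require that, if the sites are joined in this order to a tour by further
paths, then replacing the cut edges by the new edges gives a tour again. A
\emph{placement} of $\mu$ in a tour $\sigma$ is a choice of a direction of
$\sigma$ and of node-disjoint copies of $P_1,\dots,P_\alpha$ which occur in
$\sigma$ in this cyclic order. The new edges of a placement do not belong to
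$\sigma$. They form a forest, being a proper part of the new tour.

There are $\Theta(N^\alpha)$ placements, and $\Theta(N^{\alpha-1})$ of them
put the first cut edge on a prescribed edge of $\sigma$. If the image of one
node is prescribed in each of $u$ sites, $O(N^{\alpha-u})$ placements remain.

If all edges of the sites are cut, we call $\mu$ a \emph{variant of the
Lin-$k$-Opt}. Its sites are then the multicuts of \cite{SDBS}, and $\alpha$
is called $\alpha_0$ there. Every move which changes exactly $k$ edges is a
placement of one of finitely many such variants. Sites with uncut edges
describe further moves, such as the exchange of two neighboring nodes or the
relocation of a sequence of three nodes.

The \emph{graph} $G_\mu$ is the multigraph defined above, with $\alpha$
vertices and $k$ edges. For isolated cuts it records the interference
relation of de Berg, Buchin, Jansen, and Woeginger \cite{BBJW}. For a set
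$U$ of sites, let $e(U)$ be the number of new edges with both ends in sites
of $U$. We define
\begin{equation}\label{rho}
\rho(\mu)=\min_{U:\ e(U)\ge1}\frac{|U|-1}{e(U)} ,
\end{equation}
the inverse of the fractional arboricity of $G_\mu$. Taking all sites gives
$\rho(\mu)\le(\alpha-1)/k\le1-1/k$. If $G_\mu$ has a loop, then
$\rho(\mu)=0$. Otherwise $\rho(\mu)\ge1/k$.

\subsection{The main result}
A tour is a \emph{local minimum} for a set ${\cal M}$ of types if no
placement of a type in ${\cal M}$ shortens it. ``With high probability''
means with a probability tending to 1 as $N\to\infty$. The letters $c$ and
$C$ denote positive constants which depend only on the types and may change
from line to line. A factor $e^{O(N)}$ lies between $e^{-CN}$ and $e^{CN}$.

\begin{theorem}\label{main}
Let ${\cal M}$ be a fixed finite nonempty set of move types, let
$\rho=\max_{\mu\in{\cal M}}\rho(\mu)$, and let $\Lambda=N^{1-\rho}$. In the
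random-link model, each of the following holds with high probability.
\begin{enumerate}
\item[(a)] The number of local minima lies between $(c\Lambda)^N$ and
$(C\Lambda)^N$. Thus it is $(N!)^{1-\rho}e^{O(N)}$.
\item[(b)] All but a fraction $2^{-N}$ of them have a length between
$c\Lambda$ and $C\Lambda$.
\item[(c)] None of them is longer than $C\Lambda(\ln N)^\rho$.
\item[(d)] If $\delta>0$ is fixed and $L=L(N)$ satisfies
$N^\delta\le L\le\Lambda$, then at least $(cL)^N$ of them have a length of
at most $L$.
\end{enumerate}
\end{theorem}

The idea behind Eq.\ (\ref{rho}) is the following. If the edges of a tour
have lengths of order $q$, an improving move needs new edges of length
$O(q)$. The sites in $U$ have about $N^{|U|}q^{e(U)}$ placements whose new
edges are this short. If that number is a small multiple of $N$, a tour can
avoid all of them. The whole move is then blocked, however many
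possibilities its other sites offer.

We prove the upper bounds in Sec.\ \ref{upper} and the lower bounds in
Sec.\ \ref{lower}. Section \ref{ball} treats the correlation length
estimate, and Sec.\ \ref{quality} compares the moves.

\section{Number of local minima: upper bounds}\label{upper}
A sum of $N$ independent uniform variables is at most $L$ with a probability
of at most $L^N/N!$. Hence
\begin{equation}\label{alltours}
\E\,\#\{\sigma:\Len(\sigma)\le L\}\le L^N .
\end{equation}
In the rest of this section we fix one type $\mu$ with $\rho=\rho(\mu)>0$
and put $a=1/\rho$, so that $1<a\le k$. For a tour $\sigma$, let $n(q)$ be
the number of its edges with a length of at least $q$.

\subsection{Special case: one length scale}
We use Janson's inequality \cite{Janson}. Let the elements of a finite set
be selected independently, and let $Y$ count the members of a family of
subsets which are completely selected. Then
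$\Prob(Y\le\E Y/2)\le\exp(-(\E Y)^2/(8\Delta))$. Here $\Delta$ is the sum,
over all ordered pairs of intersecting members including equal ones, of the
probability that both are completely selected.

\begin{lemma}\label{onescale}
Fix a tour $\sigma$ and the lengths of its edges, and let
$N^{-\rho}\le q\le1$. With a probability of at least
$1-\exp(-c\,n(q)Nq^a)$, at least $c\,n(q)N^{\alpha-1}q^k$ placements of
$\mu$ shorten $\sigma$ by at least $q/2$.
\end{lemma}

\begin{proof}
Consider the placements whose first cut edge has a length of at least $q$.
Let $Y$ count those whose new edges are all shorter than $q/(2k)$. Each of
these gains at least $q/2$, and $\E Y\ge c\,n(q)N^{\alpha-1}q^k$.

Fix one placement. Suppose that a second placement shares a nonempty set $F$
of its new edges with it, and that $F$ touches $u$ sites of the second
placement. There are no loops, so $u\ge2$, and $|F|\le a(u-1)$ by
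Eq.\ (\ref{rho}). For each $F$ there are $O(N^{\alpha-u})$ such second
placements. Since $q\le1$ and $Nq^a\ge1$,
\[
N^{\alpha-u}q^{k-|F|}\le\frac{N^{\alpha-1}q^k}{(Nq^a)^{u-1}}
\le\frac{N^{\alpha-1}q^k}{Nq^a}.
\]
Therefore $\Delta\le C\,\E Y\,N^{\alpha-1}q^k/(Nq^a)$ and
$(\E Y)^2/\Delta\ge c\,n(q)Nq^a$.
\end{proof}

\subsection{General case}
\begin{lemma}\label{long}
For $t\ge2$, the expected number of local minima for $\mu$ with a length in
$[t\Lambda,2t\Lambda]$ is at most $(2t\Lambda e^{-ct^a})^N$.
\end{lemma}

\begin{proof}
Fix $\sigma$ and the lengths of its edges, and assume
$\Len(\sigma)\ge t\Lambda$. Let $S$ be the supremum of $n(q)Nq^a$ over
$N^{-\rho}\le q\le1$, and put $q_0=tN^{-\rho}/2$. Then
\[
t\Lambda\le\int_0^\infty n(q)\,dq
\le Nq_0+\frac SN\int_{q_0}^\infty q^{-a}\,dq
=\frac{t\Lambda}2+\frac{Sq_0^{1-a}}{N(a-1)} .
\]
This gives $S\ge(a-1)N(t/2)^a$. By Lemma \ref{onescale}, $\sigma$ is a local
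minimum with a conditional probability of at most $e^{-cNt^a}$. Now apply
Eq.\ (\ref{alltours}) with $L=2t\Lambda$.
\end{proof}

\section{Number of local minima: lower bounds}\label{lower}
A large expected number of local minima would not show that a typical
instance has many of them. We therefore construct them. We choose a random
sparse graph of short edges in which every tour is a local minimum, show
that it contains a tour, and observe that no single tour is likely to lie in
it.

Let $K$ be the largest number of cuts of a type in ${\cal M}$, and let $L$
be as in Theorem \ref{main}(d). With a small constant $\varepsilon\le1/K$,
to be fixed below, put
\begin{equation}
q=\varepsilon L/N,\qquad q_\mu=K\varepsilon N^{-\rho(\mu)} .
\end{equation}
Then $Kq\le q_\mu\le1$ for all $\mu\in{\cal M}$, and
$Nq\ge\varepsilon N^\delta$. We call an edge \emph{short} if its length is
at most $q$.

\subsection{Number of conflicts}
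For each $\mu\in{\cal M}$, fix a set $U$ which attains the minimum in
Eq.\ (\ref{rho}). Let $J_\mu$ be the graph which consists of the sites in
$U$, with $b$ edges in total, and of the $f=e(U)$ new edges among them. It
has $v=b+|U|$ nodes. A \emph{conflict} of type $\mu$ is an injection of the
nodes of $J_\mu$ into the nodes of the instance under which the site edges
are short and the new edges have lengths of at most $q_\mu$.

If a move improves a tour of short edges, each of its new edges is shorter
than $Kq$. Hence \emph{a tour of short edges is a local minimum unless it
contains all site edges of some conflict.}

\begin{lemma}\label{conflicts}
With high probability, every node lies in at most
$6vK\varepsilon(Nq)^b$ conflicts of type $\mu$.
\end{lemma}

\begin{proof}
We use high moments, as in \cite{JOR}. Fix a node $z$ of $J_\mu$ and a node
$x$ of the instance, and let $Y$ count the conflicts which map $z$ to $x$.
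Put
\[
M=N^{v-1}q^bq_\mu^f=(Nq)^b(K\varepsilon)^f\le K\varepsilon(Nq)^b .
\]
Consider a nonempty set of edges of $J_\mu$, consisting of $b'$ site edges
and $f'$ new edges, which has $w$ end nodes. We claim that
\begin{equation}\label{slack}
N^{w-1}q^{b'}q_\mu^{f'}\ge(K\varepsilon)^KNq .
\end{equation}
If the $w$ nodes meet $u$ sites, then $w\ge b'+u$, because the sites are
paths. Moreover, $u-1\ge\rho(\mu)f'$. So the left side is at least
$(Nq)^{b'}(K\varepsilon)^{f'}$, which suffices if $b'\ge1$. If $b'=0$, then
$w-1\ge f'\ge1$, because the new edges form a forest, and the left side is
at least $(Nq_\mu)^{f'}\ge Nq$.

Now condition on $j$ given injections being conflicts, and consider a
further injection which maps $z$ to $x$. The injections which share no edge
with the given ones contribute at most $M$ to the conditional expectation of
$Y$. If the shared edges form a prescribed nonempty set as above, there are
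at most $(jv)^vN^{v-w}$ injections. Each is a conflict with a conditional
probability of at most $q^{b-b'}q_\mu^{f-f'}$. By Eq.\ (\ref{slack}), they
contribute at most $(jv)^vM/((K\varepsilon)^KNq)$, which is $o(M)$ for
$j\le m=\lceil2\ln N\rceil$.

Thus $\E Y^{j+1}\le2M\,\E Y^j$ for these $j$, and $\E Y^m\le(2M)^m$.
Markov's inequality gives $\Prob(Y>6M)\le3^{-m}\le N^{-2}$. A union bound
over $x$ and $z$ completes the proof.
\end{proof}

\subsection{A sparse graph without conflicts}
Give every edge an independent, uniformly random direction. We call the
instance together with these directions \emph{regular} if the bound of Lemma
\ref{conflicts} holds for all $\mu\in{\cal M}$ and every node has at least
$(1-1/\ln N)Nq/2$ outgoing short edges. By that lemma and the Chernoff
bound, this holds with high probability.

Fix a regular instance and an absolute constant $D$, to be chosen in the
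next subsection. Let every node $x$ independently choose a uniformly random
set $S_x$ of $D$ nodes to which it has an outgoing short edge. Let $\Gamma$
be the undirected graph of the chosen edges. Each conflict gives a \emph{bad
event}, namely that all of its site edges lie in $\Gamma$. This event
depends only on the sets $S_x$ of the nodes of the conflict, and its
probability is at most $(3D/(Nq))^b$.

We use the Lov\'asz Local Lemma in the form given in \cite{HSS}. Let finitely
many bad events be determined by independent variables, and write $B\sim E$
if the events $B$ and $E$ share a variable. Suppose that numbers
$y_B\in[0,1)$ satisfy $\Prob(A)\le y_A\prod_{B\sim A}(1-y_B)$ for every bad
event $A$, where $B$ runs over bad events. Then with a positive probability
no bad event occurs, and every event $E$ satisfies
\[
\Prob(E\mid\text{no bad event})\le\Prob(E)\prod_{B\sim E}(1-y_B)^{-1}.
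\]

Let $v_*$ be the largest number of nodes of a graph $J_\mu$. By regularity,
the probabilities of the bad events involving a given node add up to at most
$\varepsilon\sum_\mu6vK(3D)^b$. We fix $\varepsilon$ so small that this is at
most $1/(8v_*)$, and we put $y_B=2\Prob(B)$. The product of the factors
$1-y_B$ at one node is then at least $1-1/(4v_*)$, and over $v_*$ nodes it
is at least $3/4$. So the Local Lemma applies. Let $\Prob^*$ be the law of
the choices conditioned on no bad event. For every event $E$ which depends
only on the sets $S_x$ with $x\in X$, we obtain
\begin{equation}\label{lll}
\Prob^*(E)\le2^{|X|}\,\Prob(E).
\end{equation}
Under $\Prob^*$, every tour contained in $\Gamma$ is a local minimum of
length at most $Nq\le L$.

\subsection{Number of tours in the sparse graphs}
We need the following theorem of Dragani\'c, Montgomery, Munh\'a Correia,
Pokrovskiy, and Sudakov \cite{DMMPS}. For a sufficiently large integer
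constant $C_0\ge2$, a graph on $N\ge3$ nodes has a Hamiltonian cycle if
\begin{enumerate}
\item[(i)] every set $X$ of fewer than $N/(2C_0)$ nodes has at least
$C_0|X|$ neighbors outside $X$, and
\item[(ii)] any two disjoint sets of at least $N/(2C_0)$ nodes are joined by
an edge.
\end{enumerate}

To verify these conditions for $\Gamma$, we average over the instance as
well. Prescribe the sets $S_x$ for all $x\in X$. The $D|X|$ required edges
are short and correctly directed with a probability of at most
$(q/2)^{D|X|}$. In a regular instance each node has at least
$(1-o(1))(Nq/2)^D/D!$ possible choices. By Eq.\ (\ref{lll}), the probability
that the instance is regular and that $\Prob^*$ produces the prescribed sets
is therefore at most $(3D!/N^D)^{|X|}$. Summing over the prescribed sets, we
get for any node sets $X$ and $W$
\begin{equation}\label{inside}
\E\bigl[{\bf 1}_{\rm regular}\,
\Prob^*(S_x\subseteq W\text{ for all }x\in X)\bigr]
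\le\bigl(3(|W|/N)^D\bigr)^{|X|}.
\end{equation}

If (i) fails for a set $X$ of size $s$, all choices of $X$ lie in a set
$W\supseteq X$ of size $(C_0+1)s$. Put $y=(C_0+1)s/N\le3/4$. There are at
most $(eN/s)^{(C_0+1)s}$ pairs $(X,W)$. By Eq.\ (\ref{inside}), their total
contribution is at most
\[
\Bigl(3\bigl(e(C_0+1)\bigr)^{C_0+1}y^{D-C_0-1}\Bigr)^s\le y^s
\]
if $D$ is large in terms of $C_0$. The sum over $s\ge1$ tends to 0 by
dominated convergence. The failure of (ii) contributes at most
$4^N\bigl(3(1-1/(2C_0))^D\bigr)^{N/(2C_0)}$, which also tends to 0 for large
$D$. This fixes $D$, independently of $\varepsilon$.

By Markov's inequality, with high probability the instance is regular and
satisfies $\Prob^*(\Gamma\text{ contains a tour})\ge1/2$. On the other hand,
Eq.\ (\ref{lll}) shows for each fixed tour $\sigma$ that
\[
\Prob^*(\sigma\subseteq\Gamma)\le2^N\bigl(3D/(Nq)\bigr)^N .
\]
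So at least $\frac12(\varepsilon L/(6D))^N$ different tours lie in $\Gamma$
with a positive probability. All of them are local minima of length at most
$L$. This proves Theorem \ref{main}(d).

\subsection{Completion of the proof of Theorem \ref{main}}
Taking $L=\Lambda$, we obtain at least $(c_1\Lambda)^N$ local minima, with a
constant $c_1>0$. By Eq.\ (\ref{alltours}), the expected number of tours
shorter than $c_1\Lambda/4$ is at most $(c_1\Lambda/4)^N$.

If $\rho>0$, apply Lemma \ref{long} to a type with $\rho(\mu)=\rho$ and sum
over $t=t_0,2t_0,4t_0,\dots$. For a large constant $t_0$, the expected number
of local minima longer than $t_0\Lambda$ is at most $(c_1\Lambda/4)^N$ as
well. For $t_0=C(\ln N)^\rho$ with a large $C$, it tends to 0. If $\rho=0$,
then $\Lambda=N$ and no tour at all is longer than $\Lambda$. In both cases
Markov's inequality gives (b) and (c). The upper bound in (a) follows from
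(b) and Eq.\ (\ref{alltours}). \qed

\section{Number of tours within one correlation length}\label{ball}
In the random-link model, the correlation coefficient of the lengths of two
tours is the fraction of edges which they share. After one move with $k$
cuts it is $1-k/N$, which corresponds to the correlation length $\ell=N/k$.
Let $B$ be the set of tours which can be reached from a given tour $\sigma$
by at most $\ell$ moves. The estimate of Stadler and Schnabl for the number
of local minima is
\begin{equation}\label{estimate}
\frac{(N-1)!/2}{|B|}.
\end{equation}
Some later formulations replace the radius $\ell$ by the mean distance
covered by a random walk of $\ell$ steps, or restrict the conjecture to
nearly isotropic landscapes \cite{GS,RS}. We consider it in the form
(\ref{estimate}).

\begin{theorem}\label{corr}
Let $\mu$ be a variant of the Lin-$k$-Opt with $\alpha$ multicuts, and let
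$G_\mu$ have $\kappa$ connected components. Then
\begin{equation}\label{ballsize}
|B|=(N!)^{(\alpha-\kappa)/k}\,e^{O(N)} .
\end{equation}
With high probability, the estimate (\ref{estimate}) is correct up to a
factor $e^{O(N)}$ if $G_\mu$ is uniformly dense, i.e., if
\begin{equation}\label{dense}
(\alpha-\kappa)\,e(U)\le k\,(|U|-1)\quad
\text{for every nonempty set $U$ of sites.}
\end{equation}
Otherwise it is, with high probability, too small by a positive power of
$N!$.
\end{theorem}

Applying Eq.\ (\ref{rho}) to the components shows that
$\rho(\mu)\le(\alpha-\kappa)/k$, with equality exactly under condition
(\ref{dense}). By Theorem \ref{main}(a), it thus remains to prove
Eq.\ (\ref{ballsize}). Put $r=\lfloor N/k\rfloor$. Both $N^r$ and $r!$ equal
$(N!)^{1/k}e^{O(N)}$.

\subsection{Upper bound}
Split every move into $\kappa$ \emph{pieces}, one for each component of
$G_\mu$. A piece acts only on the edges among the nodes of its own sites. It
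may disconnect the tour, but it keeps all degrees equal to 2. Pieces with
disjoint node sets commute.

We bring a sequence of $j\le r$ moves into the normal form of Cartier and
Foata \cite{CF}. The level of a piece is 1 plus the largest level of an
earlier piece which shares a node with it, or 1 if there is none. Pieces on
one level are disjoint, and performing the pieces level by level gives the
same final tour. Mark one node in each piece. Above the first level, choose
it in a piece of the preceding level.

The marked nodes of the first level can be specified with $N$ bits. Those of
every later level form a subset of the nodes used on the preceding level,
which takes $O(r)$ bits in total. Since all degrees are 2, a piece with $u$
sites is determined by its marked node, $O(1)$ bits, and one node from each
of its other $u-1$ sites. So the final tour is determined by $O(N)$ bits and
$j(\alpha-\kappa)$ nodes, and $|B|\le e^{CN}N^{r(\alpha-\kappa)}$.

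\subsection{Lower bound}
We may assume $\alpha\ge2$. Take an auxiliary cycle with $r\alpha$ edges,
which we call \emph{slots}, and divide it into $\alpha$ arcs of $r$ slots. A
\emph{schedule} is a sequence of $r$ groups, each containing one slot from
every arc, in which every slot occurs once. There are $(r!)^\alpha$
schedules. A fraction of at most $\alpha/r$ of them has two adjacent slots
in one group, and we discard these.

If the inner nodes of the sites are suppressed, $\mu$ becomes a rule for
cutting $\alpha$ disjoint edges of a cycle and reconnecting the parts to a
cycle. Apply this rule to the groups of a schedule one after another. Each
time, number the slots of the group by $1,\dots,\alpha$ in their order on
the current cycle, using a fixed convention for the start and the direction.

Only now do we choose the lengths of the slots. In the original auxiliary
cycle, subdivide every slot with the number $i$ into a copy of $P_i$. This
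gives a cycle with $rk$ edges. Expand one original vertex to a path with
$N-rk$ edges, and identify the result with $\sigma$. The schedule has become
a sequence of $r$ moves of type $\mu$ starting from $\sigma$, in which no new
edge is ever cut again.

We recover the schedule from the final tour as follows. With $O(N)$ bits we
specify the numbers of all slots, and hence their positions in $\sigma$. With
one further bit at each junction of two slots, we specify which of the two
new edges at this junction belongs to which slot. Then we know for every new
edge which slots it joins. So we know the $r$ copies of each of the $\kappa$
components of $G_\mu$. There are at most $(r!)^\kappa$ ways to assign these
copies to the $r$ steps. Hence $|B|\ge e^{-CN}(r!)^{\alpha-\kappa}$, and
Theorem \ref{corr} is proved. \qed

\section{Quality of the Results Achieved with Various Moves}\label{quality}
\subsection{Ranking of the moves}
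\begin{table}
\caption{The exponent $\gamma=1-\rho$ of various moves in the random-link
model. There are $(N!)^\gamma e^{O(N)}$ local minima, and almost all have a
length of order $N^\gamma$. The last column is the exponent given by
Eq.\ (\ref{estimate}). The variants are named as in \cite{SDBS}.}
\label{tab}
\begin{tabular}{|l|c|c|l|c|c|}
\hline
move & $k$ & $\alpha$ & graph & $\gamma$ & estimate\\
\hline
Node Insertion Move & 3 & 2 & double edge and loop & $1$ & $2/3$\\
Exchange & 4 & 2 & fourfold edge & $3/4$ & $3/4$\\
cyclic exchange of $\alpha$ nodes & $2\alpha$ & $\alpha$ & doubled cycle &
$(\alpha+1)/(2\alpha)$ & $(\alpha+1)/(2\alpha)$\\
Lin-2-Opt & 2 & 2 & double edge & $1/2$ & $1/2$\\
each of L3O1, \dots, L3O4 & 3 & 3 & triangle & $1/3$ & $1/3$\\
L4O1 (two-bridge move) & 4 & 4 & two double edges & $1/2$ & $1/2$\\
L4O2 & 4 & 4 & 4-cycle & $1/4$ & $1/4$\\
Lin-2-Opt and Lin-3-Opt in one step & 5 & 5 & double edge and triangle &
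$1/2$ & $2/5$\\
\hline
\end{tabular}
\end{table}

Table \ref{tab} lists the exponent $\gamma=1-\rho$ for several moves. A small
$\gamma$ means few and short local minima. The degenerate cases of the
Exchange and of the Node Insertion Move, in which the two sites overlap, are
types with $\alpha=1$ and $\rho=0$. Including them does not change $\gamma$.

\begin{corollary}
\begin{enumerate}
\item[(a)] A finite mixture of types has the exponent of its best member.
\item[(b)] For a variant of the Lin-$k$-Opt with isolated cuts,
$\gamma=1/h$, where $h\ge2$ is the length of the shortest cycle of $G_\mu$.
The estimate (\ref{estimate}) has the right exponent exactly if all cycles
of $G_\mu$ have the same length.
\item[(c)] Every type with $\alpha\ge2$ sites has $\gamma\ge1/\alpha$, with
equality exactly if $G_\mu$ is a single cycle.
\item[(d)] If every site contains at least two cuts, then $\gamma>1/2$.
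\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is contained in Theorem \ref{main}. If every site has one cut, then
$G_\mu$ has degree 2 and no loops. The minimum in Eq.\ (\ref{rho}) is then
attained by a shortest cycle, and it equals $(k-\kappa)/k$ exactly if
$h=k/\kappa$. This gives (b). Parts (c) and (d) follow from this and from
$\gamma\ge1-(\alpha-1)/k$, with $k\ge\alpha$ and $k\ge2\alpha$, respectively.
\end{proof}

The variants whose graph is a single cycle are the sequential moves of Lin
and Kernighan \cite{LK}. They exist for every $k\ge2$: one can reverse each
of $k-1$ consecutive partial sequences in its place. By (c), they are the
best types for their neighborhood size, and one of them already has the same
exponent as all variants of the Lin-$k$-Opt together. By (d), no type which
permutes a fixed number of separated single nodes matches the Lin-2-Opt,
however large its neighborhood is.

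The experiments in \cite{SDBS} use planar instances, to which our theorems
do not apply. Several features agree nevertheless. The Exchange is far worse
than the Lin-2-Opt, L4O2 is better than L4O1, and the mean lengths for L4O1
lie within $1.5\%$ of those for the Lin-2-Opt. Other features differ: there
the Node Insertion Move beats the Exchange, and L4O2 does not beat the best
Lin-3-Opts. The loop of the Node Insertion Move is harmless in the plane,
because the triangle inequality keeps the edge $xx'$ short.

\subsection{The Greedy Algorithm}
In each trial, the Greedy Algorithm draws a uniformly random placement of
$\mu$ and accepts it unless the tour becomes longer. Let $\sigma_\tau$ be
the tour after $\tau$ trials, and put
\begin{equation}
\lambda_\tau=(1+\tau/N)^{-1/k}.
\end{equation}

\begin{theorem}\label{greedy}
Let $\mu$ be a type with $k$ cuts whose graph has no loop, and let
$\rho=\rho(\mu)$.
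\begin{enumerate}
\item[(a)] With high probability the distances $d$ are such that, for every
starting tour and every $\tau$,
\[
\E[\Len(\sigma_\tau)\mid d]\le CN\lambda_\tau+CN^{1-\rho}(\ln N)^\rho .
\]
\item[(b)] If $\sigma_0$ is independent of the distances and $\tau\le AN^2$
for a constant $A$, then with high probability
\[
N\lambda_\tau/\ln^2N\le\Len(\sigma_\tau)\le N\lambda_\tau\ln N .
\]
\end{enumerate}
\end{theorem}

After the $50N^2$ trials used for the small moves in \cite{SDBS}, the length
is thus $N^{1-1/k}$ up to logarithmic factors. This is $N^{1/2}$ for the
Lin-2-Opt and $N^{3/4}$ for the Exchange. In this range, the rule that fewer
cuts give better results holds for all types without loops.

\begin{proof}[Proof of (a)]
For given distances, let $g=g(\sigma)$ be the expected gain of one trial from
$\sigma$, and put $a=1/\rho$. Let $q\le1$ be a power of 2 with
$n(q)\ge Cq^{-a}\ln N$, where $C$ is large. Then $q\ge N^{-\rho}$, and Lemma
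\ref{onescale} gives $g\ge c\,n(q)q^{k+1}/N$, except with a conditional
probability of at most $N^{-2N}$. Take a union bound over all tours and all
such $q$, and use that $n(q)$ is monotone. Except with a probability of at
most $e^{-N}$, all tours then satisfy
\begin{equation}\label{tail}
n(q)\le Cq^{-a}\ln N+CgNq^{-k-1}\qquad(0<q\le1).
\end{equation}
Fix such distances. Integrating Eq.\ (\ref{tail}), together with
$n(q)\le N$, gives
\[
\Len/N\le h_*+Cg^{1/(k+1)},\qquad h_*=C(\ln N/N)^\rho .
\]
Let $u_i$ be the positive part of $\E[\Len(\sigma_i)\mid d]/N-h_*$. As long
as $u_{i+1}>0$, Jensen's inequality gives $u_{i+1}\le u_i-cu_i^{k+1}/N$, and
hence $u_{i+1}^{-k}\ge u_i^{-k}+c/N$. Since $u_0\le1$, we obtain
$u_\tau\le C\lambda_\tau$.
\end{proof}

\begin{proof}[Proof of (b)]
The constants may now depend on $A$. For $i\le\tau$ we have
$\lambda_i^k\ge c/N$. As $\rho\ge1/k$, part (a) gives
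\begin{equation}\label{mean}
\E[\Len(\sigma_i)\mid d]\le CN\lambda_i(\ln N)^{1/k}
\end{equation}
whenever Eq.\ (\ref{tail}) holds. Since $k\ge2$, Markov's inequality yields
the upper bound.

For the lower bound we show that the algorithm finds few very short edges.
We first estimate $m(\sigma)=N^{-1}\sum_{e\in\sigma}d(e)^{k-1}$. Write
$m=N^{-1}\int_0^1(k-1)q^{k-2}n(q)\,dq$, split the integral at $\lambda_i$,
and use Eq.\ (\ref{tail}) with $a\le k$. This gives
\[
m(\sigma_i)\le\lambda_i^{k-1}+\frac{C\ln N}{N\lambda_i}
+\frac{Cg(\sigma_i)}{\lambda_i^2}
\le C\lambda_i^{k-1}\ln N+\frac{Cg(\sigma_i)}{\lambda_i^2}.
\]
There are at most $2^jN$ times $i<\tau$ with $2^j\le1+i/N<2^{j+1}$. The sum
of their expected gains is at most the expected length at the first of them,
which is at most $CN2^{-j/k}\ln N$ by Eq.\ (\ref{mean}). So they contribute
at most $CN2^{j/k}\ln N$ to the expected sum of the $m(\sigma_i)$. The
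instances which violate Eq.\ (\ref{tail}) contribute at most $\tau e^{-N}$.
Summing over $j$ and averaging over the distances, we get
\begin{equation}\label{msum}
\sum_{i<\tau}\E\,m(\sigma_i)\le\frac{CN\ln N}{\lambda_\tau}.
\end{equation}

Call an edge \emph{used} at time $i$ if it belongs to one of
$\sigma_0,\dots,\sigma_i$. Let $Z_i(x)$ be the number of used edges with a
length of at most $x\le1$, so that $\E Z_0(x)=Nx$. Condition on $\sigma_0$,
on the first $i$ trials and their outcomes, and on the lengths of the used
edges. An accepted trial involves only used edges. A rejected trial says
that a sum of distances exceeds a known number. The unused distances are
therefore independent uniform variables conditioned on an increasing event.
By Harris' inequality \cite{Harris}, this conditioning does not raise the
probability of any decreasing event.

Now fix the next placement as well, and let $s$ be the total length of its
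cut edges. If all its new edges are unused, it is accepted and inserts a
given one of them with a length of at most $x$ with a probability of at most
$xs^{k-1}$. Otherwise we use the bound $x$ for each unused new edge.

The average of $s^{k-1}$ over the placements is at most $Cm(\sigma_i)$.
Since $G_\mu$ has no loop, a given pair of nodes is a new edge in a fraction
of at most $C/N^2$ of the placements. Consequently
\begin{equation}\label{rec}
\E Z_{i+1}(x)-\E Z_i(x)\le
Cx\left(\E\,m(\sigma_i)+\frac{\E Z_i(1)}{N^2}\right).
\end{equation}
For $x=1$, Eqs.\ (\ref{msum}) and (\ref{rec}) and
$(1+C/N^2)^\tau\le e^{CA}$ give $\E Z_i(1)\le CN\ln N/\lambda_\tau$ for all
$i\le\tau$. Inserting this into Eq.\ (\ref{rec}) gives
$\E Z_\tau(x)\le CxN\ln N/\lambda_\tau$ for every $x$. For
$x=2\lambda_\tau/\ln^2N$ this is $o(N)$. So with high probability at least
half of the edges of $\sigma_\tau$ are longer than $x$, which proves the
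lower bound.
\end{proof}

\section{Summary}
In the random-link TSP, the local minima of a small move can be read off from
its graph. One draws a vertex for each site and an edge for each new edge,
and computes $\rho$ from Eq.\ (\ref{rho}). For a mixture one takes the
largest value. With high probability there are then
$(N!)^{1-\rho}e^{O(N)}$ local minima, and almost all of them have a length of
order $N^{1-\rho}$.

If the graph is connected and uniformly dense, then $\rho=(\alpha-1)/k$. This
is the exact trade-off between the neighborhood size $N^\alpha$ and the
number $k$ of cuts. In general, the correlation length estimate sees only the
average density of the graph, whereas the local minima are determined by its
densest part. The two agree exactly for uniformly dense graphs.

Some questions remain open. We have not determined the constant in the factor
$e^{O(N)}$ or the power of the logarithm for the longest local minimum. For
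more than $O(N^2)$ trials, and for moves with a loop, we have only upper
bounds on the result of the Greedy Algorithm, which need not end in a typical
local minimum. Finally, all our proofs use the independence of the distances,
and the corresponding classification for random points in the plane is still
to be found.

\end{document}
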